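\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TM}{\mathcal{M}^{\mathrm{tropical}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}

\title{\Large\bf Dimension of Kronecker Product Models\\ without Coding Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Mont\'ufar and Morton proved that a Kronecker product model with a visible $k$-interaction factor and a hidden hierarchical factor has the expected tropical dimension, provided that the visible states admit a suitable packing or covering by Hamming balls.
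We remove these conditions for $k\geq2$ and sufficiently many visible variables.
If there are $n\geq(qk)^{100}$ visible variables with at most $q$ states each, then the model and its tropical version have the expected dimension for every hidden exponential family.
The proof partitions the visible states into interpolation sets that can be cut off one after another by functions of degree $k$.
We also show that, for any visible factor, the mixture model has the smallest dimension among the Kronecker product models with a given number of parameters. This answers a question of Mont\'ufar and Morton.

\smallskip\noindent{\em Keywords}: expected dimension, tropical geometry, Kronecker product, secant variety, hierarchical model, absorbing method

\smallskip\noindent{\em MSC2020}: 14T90, 14N07, 62R01, 52B05
\end{abstract}

\section{Introduction}

Many latent variable models couple every statistic of a visible exponential family to every statistic of a hidden one, and then sum out the hidden states.
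Mixture models and restricted Boltzmann machines arise in this way.
Mont\'ufar and Morton~\cite{MM} introduced the name Kronecker product model for the general construction.
If the visible and hidden sufficient statistics have ranks $a$ and $b$, and there are $N$ visible states, then counting parameters predicts the dimension $\min\{ab,N\}-1$.
The prediction can fail, as it does for matrices of bounded rank, and the problem is to decide when it holds.

The tropical approach of Draisma~\cite{Draisma} bounds the dimension from below by that of a piecewise linear model.
It was applied to restricted Boltzmann machines by Cueto, Morton, and Sturmfels~\cite{CMS}.
The most general tropical result of~\cite{MM}, Theorem~24 there, concerns a visible $k$-interaction model and a hidden hierarchical model.
It gives the tropical dimension $ab-1$ if the visible state space contains $b$ disjoint Hamming balls of radius $k$, and $N-1$ under a corresponding covering condition.
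All values of $b$ between the packing number and the covering number remain undecided.
Binary coverings of fixed radius have recently been shown to be asymptotically perfect~\cite{Cover}, but better codes cannot close this gap in general (see the end of Section~\ref{sec:main}).

Later work has concentrated on mixtures and their Hadamard products.
Laface, Massarenti, and Rischter~\cite{LMR} gave a non-defectivity bound for toric varieties, which also has a tropical proof. For mixtures of $q$-ary $k$-interaction models it reaches about $q^{-k}N/a$ components.
A theorem of Taveira Blomenhofer and Casarotti~\cite{BC} determines the ordinary dimension of these mixtures whenever $|b-N/a|\geq a$. It does not address the tropical dimension, and it leaves open the values around $N/a$, where the model should become full dimensional.
Antolini, Mont\'ufar, and Oneto~\cite{AMO} bounded the dimension of Hadamard products of mixtures from below by that of a single mixture.

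In this paper we determine both dimensions exactly, for all $b$ and all hidden factors, when the visible factor is a $k$-interaction model with $k\geq 2$ on $n\geq(qk)^{100}$ variables with at most $q$ states each.
Theorem~\ref{thm:main} states that in this case
\[
\dim(\TM_{A\otimes B})=\dim(\M_{A\otimes B})=\min\{ab,N\}-1 .
\]
No packing or covering is assumed, the alphabets may have different sizes, and the hidden factor need not be hierarchical.
The bound on $n$ is large and has not been optimized. For small $n$, and for $k=1$, we do not improve the tropical results of~\cite{MM}.
Our second result, Theorem~\ref{thm:compare}, holds without size restrictions. It says that the ordinary dimension of a Kronecker product model is at least that of the mixture model with the same number of parameters.

The main idea is that a Hamming ball is cut off by a function of degree one, whereas the model supplies functions of degree $k$.
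With quadratic functions we construct interpolation sets in which only a small core is prescribed, while the other points adapt to the states that are still unused.
Such sets exhaust almost all of the state space.
Each state left over is then inserted into a punctured Hamming ball that was set aside at the start.
This last step follows the absorbing method of R\"odl, Ruci\'nski, and Szemer\'edi~\cite{RRS}.
Letting a ball adapt, and balancing counts with single points, are ideas familiar from coding with feedback~\cite{Spencer}. Here the sets must in addition be cut off by functions from the model.

Section~\ref{sec:peel} recalls the models and reduces the dimension problem to a partition problem for the visible states.
Section~\ref{sec:tiles} constructs the sets used in the partition.
Section~\ref{sec:main} assembles them and proves the main theorem.
Section~\ref{sec:mix} contains the comparison with mixtures and two applications.
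Section~\ref{sec:conclusion} lists the remaining questions.
A packing lemma is proved in the Appendix.

\section{Kronecker Product Models and Peelings}
\label{sec:peel}

Let $\X$ and $\Y$ be finite sets.
Let $A=(A_x)_{x\in\X}$ and $B=(B_y)_{y\in\Y}$ be real matrices whose row spans $V\subseteq\R^\X$ and $U\subseteq\R^\Y$ contain the constant functions.
Throughout, $N=|\X|$, $a=\rank(A)$, and $b=\rank(B)$.
For $C\subseteq\X$ we write $A_C=(A_x)_{x\in C}$.
As the parameter $\theta$ varies, the function $E(x,y)=\langle\theta,A_x\otimes B_y\rangle$ ranges over $V\otimes U$.

\begin{definition}
The Kronecker product model $\M_{A\otimes B}$ consists of the probability distributions $p(x)\propto\sum_y\exp E(x,y)$ with $E\in V\otimes U$.
The tropical model $\TM_{A\otimes B}$ consists of the functions $x\mapsto\max_yE(x,y)$, taken modulo constants.
\end{definition}

Call $E$ generic if, for each $x$, all maximizers of $E(x,\cdot)$ have the same column in $B$, and let $h_E(x)$ be one of these maximizers. The generic $E$ are dense.
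Computing the Jacobian of the first parametrization, and the linear pieces of the second, gives the following facts~\cite[Sections~2 and~3]{MM}:
\begin{align}
\dim(\M_{A\otimes B})+1&=\max_{E}\ \dim\spn_{v\in V,\,\beta\in U}\Big\{x\mapsto v(x)\sum_y\beta(y)\exp E(x,y)\Big\},\label{eq:jac}\\
\dim(\TM_{A\otimes B})+1&=\max_{E\text{ generic}}\dim\spn_{v\in V,\,\beta\in U}\big\{x\mapsto v(x)\,\beta(h_E(x))\big\},\label{eq:trop}\\
\dim(\TM_{A\otimes B})&\leq\dim(\M_{A\otimes B})\leq\min\{ab,N\}-1.\label{eq:bounds}
\end{align}
The last quantity is the expected dimension.

\begin{definition}
Let $C\subseteq R\subseteq\X$. A function \emph{cuts $C$ from $R$} if it is positive on $C$ and negative on $R\setminus C$.
The set $C$ is a \emph{tile} of $R$ if the restriction map $V\to\R^C$ is bijective and some $f\in V$ cuts $C$ from $R$.

A \emph{peeling} of $\X$ is an ordered partition $C_1,\ldots,C_{r+1}$ in which $C_i$ is a tile of $C_i\cup\cdots\cup C_{r+1}$ for each $i\leq r$, and the columns of $A_{C_{r+1}}$ are linearly independent. The last part may be empty.
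\end{definition}

A tile of $R$ is also a tile of every subset of $R$ that contains it.
The next lemma shows that one peeling serves all hidden factors.
Its use of widely separated scales comes from~\cite[Lemma~21 and Theorem~24]{MM}. Working with a flag of faces removes the need for a hierarchical structure on $B$.

\begin{lemma}
\label{lem:peel}
If $\X$ has a peeling, then $\TM_{A\otimes B}$ and $\M_{A\otimes B}$ have the expected dimension for every $B$.
\end{lemma}

\begin{proof}
If $b\leq r$, merge $C_b,\ldots,C_{r+1}$ into one part. If $b>r+1$, append empty parts.
In all cases we have a partition $C_1,\ldots,C_b$ with $\sum_i\rank(A_{C_i})=\min\{ab,N\}$, and functions $f_i\in V$ that are positive on $C_i$ and negative on all later parts.

The convex hull of the columns of $B$ has dimension $b-1$.
Choose faces $F_1\supset\cdots\supset F_b$ with $\dim F_i=b-i$.
Put $\Y_i=\{y\colon B_y\in F_i\}$ and $\Y_{b+1}=\emptyset$.
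There are $\beta_i\in U$ that vanish on $\Y_{i+1}$ and are positive on $\Y_i\setminus\Y_{i+1}$.
Consider
\[
E(x,y)=\sum_{i=1}^b\epsilon^if_i(x)\beta_i(y).
\]
For small $\epsilon>0$, a maximizer of $E(x,\cdot)$ maximizes the sequence $(f_i(x)\beta_i(y))_i$ lexicographically.
Let $x\in C_j$. Since $f_i(x)<0$ for $i<j$, the first $j-1$ terms select $\Y_j$.
Since $f_j(x)>0$, every maximizer lies in $\Y_j\setminus\Y_{j+1}$.
This conclusion persists under small perturbations, so we may take $E$ generic.

The function $\beta_i\circ h_E$ is now positive on $C_i$ and zero on all later parts.
Hence the functions $v\cdot(\beta_i\circ h_E)$ form a block triangular system whose diagonal blocks have ranks $\rank(A_{C_i})$.
Equations~\eqref{eq:trop} and~\eqref{eq:bounds} give the claim.
\end{proof}

\section{Tiles for Interaction Models}
\label{sec:tiles}

Let $\X=\X_1\times\cdots\times\X_n$, where $\X_i=\{0,\ldots,q_i-1\}$ with addition modulo $q_i$, and $2\leq q_i\leq q$.
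We write $|x|$ for the Hamming weight, $d(x,x')$ for the Hamming distance, and $K(c,j)$ for the ball with center $c$ and radius $j$.
The $k$-interaction model has row span $V_k(\X)$, the span of all functions that depend on at most $k$ coordinates.
A \emph{$k$-tile} is a tile for $V=V_k(\X)$.
We use the same notation for products of some of the factors.
The spaces $V_k$ are invariant under translations, $V_iV_j\subseteq V_{i+j}$, and $d(\cdot,c)\in V_1$.

Write $u\preceq x$ if $x_i=u_i$ whenever $u_i\neq0$, and let $\mu_u$ be the indicator function of $\{x\colon u\preceq x\}$.
The monomials $\mu_u$ with $|u|\leq k$ form a basis of $V_k(\X)$~\cite[Proposition~10]{MM}.
The matrix $(\mu_u(x))_{u,x}$ is unitriangular with respect to $\preceq$.
Thus, if a function vanishes on a down-set of $\preceq$, then so do its coefficients indexed by that down-set.
In particular, restriction from $V_k(\X)$ to $K(c,k)$ is bijective.
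Since $k+\frac12-d(\cdot,c)$ cuts this ball from $\X$, it is a $k$-tile of $\X$ for $k\geq1$.

Our first construction is the recursion familiar from Reed--Muller codes.
Write $\X=\X_1\times\X'$, and for $C\subseteq\X$ let $C_s=\{x'\colon(s,x')\in C\}$.
The elements of $V_k(\X)$ are uniquely of the form
\begin{equation}
\label{eq:slices}
f(x_1,x')=g(x')+\sum_{s\neq0}\mathbf 1_{\{x_1=s\}}\,g_s(x'),\qquad g\in V_k(\X'),\quad g_s\in V_{k-1}(\X').
\end{equation}

\begin{lemma}
\label{lem:glue}
Let $C\subseteq R\subseteq\X_1\times\X'$. If $C_0$ is a $k$-tile of $R_0$, and $C_s$ is a $(k-1)$-tile of $R_s$ for every $s\neq0$, then $C$ is a $k$-tile of $R$.
\end{lemma}

\begin{proof}
In Equation~\eqref{eq:slices}, arbitrary values on $C_0$ determine a unique $g$, and then arbitrary values on $C_s$ determine a unique $g_s$.
To cut $C$ from $R$, take $g$ cutting $C_0$ from $R_0$, and let $g_s$ be a large multiple of a function cutting $C_s$ from $R_s$.
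\end{proof}

The second construction lets one point of a ball move freely in a cylinder.
For $\lambda\subseteq\{1,\ldots,n\}$, let $1_\lambda\in\X$ have entries one on $\lambda$ and zero elsewhere.

\begin{lemma}
\label{lem:absorb}
Let $k\geq2$, $|\lambda|=k$, and $c\in\X$. Put $p=c+1_\lambda$ and $Q=\{x\colon x_\lambda=p_\lambda\}$.
Then $(K(c,k)\setminus\{p\})\cup\{p'\}$ is a $k$-tile of $\X$ for every $p'\in Q$.
\end{lemma}

\begin{proof}
We have $K(c,k)\cap Q=\{p\}$ and $\mathbf 1_Q\in V_k$.
Hence the elements of $V_k$ that vanish on $K(c,k)\setminus\{p\}$ are the multiples of $\mathbf 1_Q$.
As $\mathbf 1_Q(p')=1$, the restriction map is bijective.
The quadratic function
\[
F(x)=d(x_\lambda,p_\lambda)\big(k+\tfrac12-d(x,c)\big)
\]
is zero on $Q$, positive on $K(c,k)\setminus\{p\}$, and negative elsewhere.
For small $\epsilon>0$, the function $F+\epsilon(\frac12-d(\cdot,p'))$ cuts the given set from $\X$.
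\end{proof}

We call $K(c,k)\setminus\{p\}$ a \emph{punctured ball of type $\lambda$}, and say that it \emph{accepts} the points of $Q$.

The third construction lets most points of a tile adapt to $R$.
Write $\X=\Z\times\W$, where $\W$ is the product of the last $m\geq2$ factors.
The sets $\{z\}\times\W$ are called \emph{fibers}.
Fix an injective function $\ell\in V_1(\W)$ with $\ell(w)<\ell(w')$ whenever $|w|<|w'|$. A small generic perturbation of $|w|$ will do.
The \emph{height} $\hgt(w)\in\{1,\ldots,|\W|\}$ is the position of $w$ in the order of increasing $\ell$. The height of $(z,w)$ is that of $w$.

We begin with degree two. Suppose that $\Z=\X_1\times\Z'$, where $\Z'$ has at least two factors, and let $e_1,e_2\in\Z'$ be the first two unit vectors.
For $c\in\W$, let $\Gamma(c)$ be the set of points $(s,z,w)\in\X_1\times\Z'\times\W$ that satisfy one of the following conditions, where $d=d(w,c)$:
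\begin{itemize}
\item $s=0$, $|z|=1$, and $d\leq1$;
\item $s\neq0$ and $|z|+d\leq1$;
\item $s=1$ and $(z,d)\in\{(0,2),\,(e_1,1),\,(e_1+e_2,0)\}$.
\end{itemize}
Let $\Pi=\{(0,z)\colon|z|=2\}\subseteq\Z$. The fibers over $\Pi$ do not meet $\Gamma(c)$.

\begin{lemma}
\label{lem:quadratic}
Suppose that $R$ contains $\Gamma(c)$ and meets every fiber over $\Pi$.
Let $C$ consist of $\Gamma(c)$ and the highest point of $R$ in each of these fibers. Then $C$ is a $2$-tile of $R$.
\end{lemma}

\begin{proof}
For $u\in\Z'$ with $|u|=2$, let $(0,u,w_u)$ be the selected point.
We first cut $C$ from $R$. On $\Z'\times\W$ consider the quadratic functions
\begin{align*}
F&=(2-|z|)\big(\tfrac32-d+(m+1)(|z|-1)\big),\\
G&=\ell(w)-\sum_{|u|=2}(\ell(w_u)-\delta)\,\mu_u(z),
\end{align*}
where $\delta>0$ is smaller than all gaps between values of $\ell$.
Since $0\leq d\leq m$, the function $F$ is negative for $|z|=0$ and for $|z|\geq3$.
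It equals $\frac32-d$ for $|z|=1$ and vanishes for $|z|=2$.
For $|z|=2$ we have $G=\ell(w)-\ell(w_z)+\delta$.
Therefore $F+\epsilon G$ cuts $C_0$ from $R_0$ when $\epsilon>0$ is small.

For $s\notin\{0,1\}$, the function $\frac32-|z|-d$ cuts $C_s$ from $\Z'\times\W$. For $s=1$ we use
\[
25-20|z|+10\mu_{e_1}(z)+6\mu_{e_2}(z)-12d .
\]
At $d=0$ this takes the values $25,15,11,1$ for $z=0,e_1,e_2,e_1+e_2$, the value $5$ for the other $z$ of weight one, and negative values otherwise. So it cuts $C_1$ from $\Z'\times\W$.
These functions have degree one. Inserting large multiples of them into Equation~\eqref{eq:slices}, with $g=F+\epsilon G$, cuts $C$ from $R$.

We now show that restriction to $C$ is bijective. This holds for arbitrary points $w_u$, so we may translate and assume $c=0$.
Let $\alpha_j$ and $\alpha'_j$ count the words of weight $j$ in $\Z'$ and $\W$. Then
\[
|C|=\alpha_1(1+\alpha'_1)+\alpha_2+(q_1-1)(1+\alpha_1+\alpha'_1)+(\alpha'_2+\alpha'_1+1)=\dim V_2(\X).
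\]
Suppose that $f$, written as in Equation~\eqref{eq:slices}, vanishes on $C$.
The set $C_1$ is a down-set, so the coefficients of $g+g_1$ indexed by $C_1$ are zero.
Those of degree two are coefficients of $g$. It follows that
\[
g(z,w)=\phi(z)+\sum_{|w'|=1}\psi_{w'}(z)\mu_{w'}(w),\qquad\phi\in V_2(\Z'),\quad\psi_{w'}\in V_1(\Z'),
\]
where
\begin{equation}
\label{eq:relations}
\psi_{w'}(0)=\psi_{w'}(e_1),\qquad\phi(0)=\phi(e_1)+\phi(e_2)-\phi(e_1+e_2).
\end{equation}
Since $g$ vanishes on $C_0$, both $\phi$ and all $\psi_{w'}$ vanish for $|z|=1$.
By~\eqref{eq:relations}, each $\psi_{w'}$ vanishes on $K(0,1)$ and hence is zero.
The points $(u,w_u)$ then show that $\phi$ vanishes for $|z|=2$.
By~\eqref{eq:relations} it vanishes on $K(0,2)$, so $g=0$.
Finally, each $g_s$ vanishes on a ball of radius one and hence is zero.
\end{proof}

We pass to general $k\geq2$ by dividing $\Z$ into cells.
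For $u\in\Z$ with $|u|\leq k-2$, let $\Z_u$ be the set of words that become $u$ when all their non-zero entries after the first $k-2$ are replaced by zero.
If $|u|<k-2$, then $\Z_u=\{u\}$.
If $|u|=k-2$, then $\Z_u$ is a copy of the product of the factors of $\Z$ that follow the last non-zero entry of $u$, with $u$ as its origin.
For $k=2$ the only cell is $\Z$.

If $\Z_u$ has at least three factors, let $\Gamma_u(c)\subseteq\Z_u\times\W$ and $\Pi_u\subseteq\Z_u$ be the sets used in Lemma~\ref{lem:quadratic}.
Otherwise, let $\Gamma_u(c)$ be the ball in $\Z_u\times\W$ with center $(u,c)$ and radius $k-|u|$, and let $\Pi_u=\emptyset$.

\begin{definition}
Choose a \emph{base} $z\in\Z$ and a \emph{center} $c_u\in\W$ for each cell.
The associated \emph{core} is $\bigcup_u(\Gamma_u(c_u)+(z,0))$, and the \emph{open fibers} are those over $\bigcup_u(\Pi_u+z)$.
If $R$ contains the core and meets every open fiber, then the \emph{adaptive tile} in $R$ consists of the core and the highest point of $R$ in each open fiber.
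\end{definition}

\begin{lemma}
\label{lem:adaptive}
Adaptive tiles have the following properties.
\begin{enumerate}
\item An adaptive tile in $R$ is a $k$-tile of $R$.
\item Its number of points in the fiber over $z'$ depends only on $z'-z$.
\item The projection of $\Gamma_u(c)$ to $\W$ lies in $K(c,k-|u|)$.
\item For each $u$ there is a coloring of $\Z$ such that, for every $c$, the sets $\Gamma_u(c)+(z,0)$ with $z$ of a given color are pairwise disjoint.
It uses one color if $|u|<k-2$, and at most $2q^4n$ colors if $|u|=k-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, translate so that $z=0$.
Apply Lemma~\ref{lem:glue} to the coordinates of $\Z$ in order, stopping in a slice when its degree is two or no coordinates of $\Z$ remain.
The resulting slices are the sets $\Z_u\times\W$, with degrees $k-|u|$.
In each of them we have either a ball or a tile from Lemma~\ref{lem:quadratic}.
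The second and third items follow from the definitions, and so does the fourth when $|u|<k-2$.

Let $|u|=k-2$, and let $J$ index the first two factors of $\Z_u$, or all of them if there are fewer.
Every word in the projection of $\Gamma_u(c)$ to $\Z$ differs from $u$ in at most one position outside $J$.
Regarding the entries as integers, give $z$ the color
\[
\Big(z_J,\quad\sum_iz_i\bmod 2q,\quad\sum_ii\,z_i\bmod qn\Big).
\]
The last two entries are checksums of Varshamov--Tenengolts type.
Suppose that $z\neq z'$ have the same color and that their translates meet.
Then $z$ and $z'$ differ in at most two positions.
By the first checksum, they differ in exactly two positions $i,j$, by integers $\delta$ and $-\delta$.
This contradicts the second checksum, because $0<|\delta(i-j)|<qn$.
\end{proof}

\section{Interacting Visible Variables}
\label{sec:main}

We assemble the tiles in \emph{rounds}. A round contains one set for each base $z\in\Z$, where the base of a ball is the $\Z$-component of its center.
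By Lemma~\ref{lem:adaptive}, a round of disjoint adaptive tiles takes exactly $a$ points from every fiber.
In the same way, a round of disjoint balls of radius $k$ takes $a$ points from every fiber, and a round of disjoint punctured balls of one type takes $a-1$.

\begin{theorem}
\label{thm:main}
Let $k\geq2$, $q\geq2$, and $n\geq(qk)^{100}$.
Let $\X=\X_1\times\cdots\times\X_n$ with $2\leq|\X_i|\leq q$, and let $A$ have row span $V_k(\X)$.
Then $\X$ has a peeling.
Consequently, for every real matrix $B$ whose row span contains the constants,
\[
\dim(\TM_{A\otimes B})=\dim(\M_{A\otimes B})=\min\{\rank(A)\cdot\rank(B),\,|\X|\}-1 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:peel} it suffices to construct the peeling.

\medskip\noindent\emph{Step 1: Parameters.}
Put $m=\lceil8k\log_2n\rceil$, $D=qm$, and $\kappa=n^{3k}$.
The hypothesis gives $n\geq2^{200}$, and hence $\log_2n\leq n^{1/25}$. Using $m\leq9k\log_2n$ we obtain
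\begin{equation}
\label{eq:size}
32q^4k^2D^{14}\leq2^{50}(qk)^{18}(\log_2n)^{14}\leq n^{0.25+0.18+0.56}\leq n .
\end{equation}
In particular, $m+k\leq n/2$ and $16D^{7k}\leq n^k$.
Write $\X=\Z\times\W$ as in Section~\ref{sec:tiles}, and let $P=|\Z|$ and $L=|\W|$. Then
\[
a\leq(qn)^k\leq n^{2k},\qquad\kappa\geq q^ka\geq2a,\qquad L\geq n^{8k}.
\]
Let $t=\lfloor L/a\rfloor$ and $T=t-2\kappa>0$. Since $tPa\leq N<(t+1)Pa$, we can write
\[
N=(tP+r_0)a+a_0,\qquad0\leq r_0<P,\quad0\leq a_0<a .
\]
For $1\leq\tau\leq T$ put $H_\tau=\kappa+\tau a$, and note that $H_\tau\leq L$.

\medskip\noindent\emph{Step 2: Choosing the centers.}
A ball of radius $2k$ in $\Z$ has at most $a^2$ points.
So $\Z$ has a greedy coloring with at most $a^2$ colors in which distinct words of the same color have distance greater than $2k$.
We claim that $\W$ contains the following balls, all pairwise disjoint:
\begin{itemize}
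\item[(a)] for each $\tau\in\{1,\ldots,T\}$, each cell $\Z_u$, and each color of the coloring for $u$ in Lemma~\ref{lem:adaptive}, a ball of radius $k-|u|$ whose points have height at most $H_\tau$;
\item[(b)] for each of $2\kappa+1$ further rounds and each color of the greedy coloring, a ball of radius $k$, with the trivial height bound $L$;
\item[(c)] one ball of radius $k$ whose points have height at most $\kappa$.
\end{itemize}
We check the hypotheses of Lemma~\ref{lem:packing} in the Appendix.
All height bounds lie between $\kappa\geq4D^{k+1}$ and $L$.
Let $\sigma_i$ be the number of words of weight $i$ in $\Z$.
Double counting gives $(n-m-i)\sigma_i\leq(i+1)\sigma_{i+1}$. Together with $\sigma_k\leq a$, this yields $\sigma_{k-j}\leq(2k/n)^ja$.
Set $\eta=(8q^4k^2/n)^{1/2}$, so that $2k/n\leq\eta\leq D^{-7}/2$ by~\eqref{eq:size}.

For each $\tau$, item (a) asks for at most $2q^4n\,\sigma_{k-2}\leq\eta^2a$ balls of radius two, and for $\sigma_{k-j}\leq\eta^ja$ balls of radius $j$, where $3\leq j\leq k$.
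At most $H/a$ indices $\tau$ satisfy $H_\tau\leq H$.
Thus (a) asks for at most $\eta^jH\leq D^{-7j}H/4$ balls of radius $j$ with height bound at most $H$.
Item (b) asks for at most $3n^{7k}\leq D^{-7k}L/4$ balls, and item (c) for $1\leq D^{-7k}\kappa/4$ ball.
Adding these estimates verifies the hypotheses and proves the claim.

In round $\tau$, form the core with base $z$ by taking for $c_u$ the center of the ball in (a) that belongs to $\tau$, $u$, and the color of $z$.
In each round from (b), take the balls $K((z,c),k)\subseteq\X$, $z\in\Z$, where $c$ is the center that belongs to this round and to the color of $z$.
Finally, let $C_*$ consist of $a_0$ points of $K((0,c_*),k)$, where $c_*$ is the center from (c).

All these cores, balls, and $C_*$ are pairwise disjoint.
Indeed, pieces that use different balls of $\W$ have disjoint projections to $\W$, and pieces that use the same ball of $\W$ are disjoint by the choice of the colorings.

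\medskip\noindent\emph{Step 3: Removing adaptive tiles.}
Fix disjoint sets $\lambda,\lambda'$ of $k$ coordinates of $\Z$ each.
In $\kappa$ of the rounds from (b), puncture all balls with type $\lambda$. In another $\kappa$ rounds, puncture all balls with type $\lambda'$.
From the last round keep only $r_0$ balls.
Let $R$ be the complement in $\X$ of these $2\kappa P$ punctured balls and $r_0$ full balls.

Now run through $\tau=T,T-1,\ldots,1$. In each round, run through all bases, and remove from the current set $R$ the adaptive tile with the chosen core.
We must show that this is always possible.
Up to the end of round $\tau$, the number of points scheduled for removal from any one fiber is at most
\[
2\kappa(a-1)+a+(T-\tau+1)a=ta-2\kappa-(\tau-2)a\leq L-H_\tau .
\]
So, when a tile of round $\tau$ is about to take a point from an open fiber, at least $H_\tau+1$ points of this fiber remain. The highest of them has height greater than $H_\tau$.
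The cores that have not yet been removed, and the set $C_*$, lie at heights at most $H_\tau$.
Hence none of their points is ever taken from an open fiber.
By induction, each core is contained in $R$ when its turn comes, and $C_*$ is still contained in $R$ at the end.

\medskip\noindent\emph{Step 4: Absorbing the remainder.}
Let $O$ be the set of points outside $C_*$ that remain at the end. Then
\[
|O|=N-2\kappa P(a-1)-r_0a-TPa-a_0=2\kappa P,
\]
which is the number of punctured balls.
Each fiber contains at most $L-2\kappa(a-1)-Ta<2\kappa+a$ points of $O$.
We use Hall's theorem to match the points of $O$ with punctured balls that accept them.

Let $\emptyset\neq O'\subseteq O$. Let $\rho$ and $\rho'$ be the fractions of $\prod_{i\in\lambda}\X_i$ and $\prod_{i\in\lambda'}\X_i$ occupied by the projections of $O'$.
Since every base occurs once in each round, exactly $\kappa P(\rho+\rho')$ punctured balls accept some point of $O'$.
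If $\rho=\rho'=1$, this number is $|O|\geq|O'|$.
Otherwise one of the two fractions is at most $1-q^{-k}$, so that $1/\rho+1/\rho'\geq2+q^{-k}$.
As $\lambda$ and $\lambda'$ are disjoint, $O'$ meets at most $P\rho\rho'$ fibers. Therefore
\[
\kappa P(\rho+\rho')\geq(2\kappa+\kappa q^{-k})P\rho\rho'\geq(2\kappa+a)P\rho\rho'\geq|O'| .
\]
A perfect matching exists. Add to each punctured ball the point matched with it. By Lemma~\ref{lem:absorb}, the resulting sets are $k$-tiles of $\X$.

List these tiles and the $r_0$ full balls first, then the adaptive tiles in their order of removal, and finally $C_*$. This is a partition of $\X$.
An adaptive tile that was removed from a set $R$ in Step~3 is also a tile of $R\setminus O$, which is the union of this tile and all later parts.
The columns of $A_{C_*}$ are independent, because $C_*$ lies in a ball of radius $k$.
Hence the partition is a peeling.
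\end{proof}

For instance, suppose that the visible factor is the Ising model on the complete graph.

\begin{corollary}
Let $n\geq2^{200}$, let $A$ have row span $V_2(\{0,1\}^n)$, and let $B$ have rank $b$. Then $\TM_{A\otimes B}$ and $\M_{A\otimes B}$ have dimension
\[
\min\Big\{b\Big(1+n+\tbinom n2\Big),\,2^n\Big\}-1 .
\]
\end{corollary}

Theorem~\ref{thm:main} cannot be deduced from the conditions in~\cite{MM} by constructing better codes. This follows from Johnson's argument~\cite{Johnson}.
Consider $b$ disjoint balls of radius $k$ in $\{0,1\}^n$, where $k+1$ does not divide $n+1$.
A point at distance $k$ from a center has $n-k$ neighbors outside its ball, and every other ball contains either none or $k+1$ of them.
So one of these neighbors is uncovered, and $b\leq N/(a+\binom nk/n)$.
For fixed $k$, this leaves exponentially many values $b<N/a$ for which neither a packing nor a covering exists.

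\section{Mixture Models Have the Smallest Dimension}
\label{sec:mix}

We return to arbitrary $A$ and $B$, and consider the ordinary dimension.
Let $I_b$ be the identity matrix of size $b$, so that $\M_{A\otimes I_b}$ is the mixture model with $b$ components.
Mont\'ufar and Morton ask, in the conclusion of~\cite{MM}, under which conditions its dimension is a lower bound for that of $\M_{A\otimes B}$.
They prove the bound for independent binary hidden variables~\cite[Lemma~25]{MM}, and this was extended to Hadamard products of secant varieties of toric varieties in~\cite[Section~4]{AMO}.
No conditions are needed. We use the rescaling of the Jacobian from~\cite{MM}, in coordinates given by a greedy basis among the columns of $B$.

\begin{theorem}
\label{thm:compare}
For all $A$ and $B$, we have $\dim(\M_{A\otimes B})\geq\dim(\M_{A\otimes I_b})$, where $b=\rank(B)$.
\end{theorem}

\begin{proof}
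Choose $\gamma\in U$ with $\gamma(y)\neq\gamma(y')$ whenever $B_y\neq B_{y'}$.
For $i=1,\ldots,b$, let $y_i$ maximize $\gamma$ among the states whose columns lie outside the span of $B_{y_1},\ldots,B_{y_{i-1}}$.
Define $\beta_1,\ldots,\beta_b\in U$ by $B_y=\sum_i\beta_i(y)B_{y_i}$.
If $\beta_i(y)\neq0$, then $y$ was a candidate in the choice of $y_i$. In that case either $B_y=B_{y_i}$ or $\gamma(y)<\gamma(y_i)$.

Given $f_1,\ldots,f_b\in V$, put $E_t(x,y)=t\gamma(y)+\sum_jf_j(x)\beta_j(y)$. This lies in $V\otimes U$, and
\[
\lim_{t\to\infty}\exp(-t\gamma(y_i))\sum_y\beta_i(y)\exp E_t(x,y)=\nu_i\exp f_i(x),
\]
where $\nu_i\geq1$ is the number of columns equal to $B_{y_i}$.
Equation~\eqref{eq:jac} and the lower semicontinuity of the rank give
\[
\dim(\M_{A\otimes B})+1\geq\dim\big(V\exp f_1+\cdots+V\exp f_b\big).
\]
By Equation~\eqref{eq:jac} for $I_b$, the maximum of the right side over all $f_i$ is $\dim(\M_{A\otimes I_b})+1$.
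\end{proof}

Every non-defectivity result for mixtures thus extends to all hidden factors.
The following corollary contains the dimension formula for binary restricted Boltzmann machines~\cite[Corollary~26]{MM}, apart from the single case with four visible and two hidden units.

\begin{corollary}
Let $A$ have row span $V_1(\{0,1\}^n)$, and let $B$ have rank $b$. If $(n,b)\neq(4,3)$, then $\dim(\M_{A\otimes B})=\min\{(n+1)b,\,2^n\}-1$.
\end{corollary}

\begin{proof}
Catalisano, Geramita, and Gimigliano~\cite{CGG} proved this formula for $B=I_b$. Apply Theorem~\ref{thm:compare} and the upper bound in~\eqref{eq:bounds}.
\end{proof}

For $(n,b)=(4,3)$ the dimension is $13$ or $14$. The mixture model attains the first value, and the restricted Boltzmann machine attains the second~\cite[Section~8]{MM}.

We also obtain a result for general visible hierarchical models. Their row spans are generated by the functions of $x_\lambda$, with $\lambda$ ranging over a simplicial complex.

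\begin{corollary}
Let $A$ define a hierarchical model whose complex contains all singletons, and let $B$ have rank $b$. If $|b-N/a|\geq a$, then $\M_{A\otimes B}$ has the expected dimension.
\end{corollary}

\begin{proof}
Theorem~1.1 of~\cite{BC} concerns an invariant irreducible cone of dimension $a$ in an irreducible group representation of dimension $N$.
It states that the $b$-th secant cone has dimension $ab$ for $b\leq N/a-a$, and dimension $N$ for $b\geq N/a+a$.
Apply this to the closure of the torus $\exp(V\otimes\mathbb C)$ in $\mathbb C^\X$, and to the group generated by this torus and the translations of $\X$.
The columns of $A$ are distinct, so every subspace invariant under the torus is a coordinate subspace.
The translations are transitive, so the representation is irreducible.
The positive points are Zariski dense in the torus. Hence $\M_{A\otimes I_b}$ has the expected dimension, and Theorem~\ref{thm:compare} applies.
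\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For visible interactions of order $k\geq2$, the coding conditions of~\cite{MM} can be dropped once the number of variables exceeds a polynomial in $k$ and the alphabet size.
A single partition of the visible states then certifies the expected dimension for all hidden exponential families, including those for which $ab$ is closest to $N$.
For the ordinary dimension and any visible factor, mixtures are the least favorable case.

Several cases remain open.
Much of the size of the bound $(qk)^{100}$ comes from the estimates in Lemma~\ref{lem:packing}, and we do not know how small $n$ can be.
Lemmas~\ref{lem:absorb} and~\ref{lem:quadratic} use quadratic functions, so the construction does not apply to independence models.
It also does not cover general visible hierarchical models.
By Lemma~\ref{lem:peel}, a peeling in any of these cases would determine the tropical dimension for all hidden factors at once.

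\appendix
\section*{Appendix}

\section{Packing Hamming Balls below Given Heights}

Let $\W$ be a product of $m\geq2$ alphabets with sizes between $2$ and $q$, with heights as in Section~\ref{sec:tiles}, and let $D=qm\geq4$.
A \emph{request} $(j,H)$ asks for a ball of radius $j$ in $\W$ all of whose points have height at most $H$.

\begin{lemma}
\label{lem:packing}
Consider a finite list of requests $(j,H)$, each with $j\geq2$ and $4D^{j+1}\leq H\leq|\W|$.
Suppose that, for every $j$ and every real $H_0>0$, the list has at most $D^{-7j}H_0$ entries of radius $j$ with $H\leq H_0$.
Then all requests can be met by pairwise disjoint balls.
\end{lemma}

\begin{proof}
Let $\omega_i=|K(0,i)|$. A ball of radius one has at most $D$ points, so $\omega_{i+1}\leq D\omega_i$.
Since the height order refines the weight, $\omega_{|w|}/D\leq\hgt(w)\leq\omega_{|w|}$. Hence
\begin{equation}
\label{eq:height}
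d(w,w')\leq j\quad\Longrightarrow\quad\hgt(w')\leq D^{j+1}\hgt(w).
\end{equation}

Treat the requests in order of decreasing radius.
For a request $(j,H)$ put $\xi=HD^{-j-1}\geq4$. We choose its center among the points with height in $(\xi/2,\xi]$.
There are at least $\xi/4$ such candidates, and by~\eqref{eq:height} each of them gives a ball within the required height.

An earlier request $(i,H')$ has $i\geq j$. Its center $c'$ excludes a candidate only if their distance is at most $2i$.
In that case~\eqref{eq:height} gives
\[
\tfrac12H'D^{-i-1}<\hgt(c')\leq D^{2i+1}\xi,
\]
so that $H'<2D^{3i+2}\xi$.
There are at most $2D^{2-4i}\xi$ such requests of radius $i$, and each excludes at most $D^{2i}$ candidates.
The total number of excluded candidates is at most
\[
2\xi\sum_{i\geq2}D^{2-2i}=\frac{2\xi}{D^2-1}<\frac\xi4 .
\]
So a candidate is always available.
\end{proof}

\end{document}
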